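# MISALIGNED PRINCIPAL COMPONENTS ANALYSIS: AN ELEMENTARY PROOF OF THE PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal Component Analysis (PCA) of circularly misaligned data breaks down below a critical signal-to-noise ratio. Tibau-Puig, Wiesel, Nadakuditi and Hero quantified this through the almost sure limits of the leading sample eigenvalue and eigenvector, which they drew from the theory of spiked random matrices. We give a short proof from first principles. Once the noise is in bidiagonal form, the triangle inequality gives an upper bound and a geometric sequence nearly attains it. The two limits are then the squared maximum and the maximizer of one concave function on $[0,1]$. The proof uses no limiting spectral law, resolvent or Gaussian comparison inequality. It treats both sides of the threshold together and lets the number of distinct shifts grow with the dimension.

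## 1. INTRODUCTION

PCA estimates a signal direction by the leading eigenvector of a sample covariance matrix. When the dimension is comparable to the sample size, it undergoes a phase transition of the kind found by Baik, Ben Arous and Péché [2]. Theorem 4.1 of Tibau-Puig et al. [1] locates this transition when each sample contains a differently shifted copy of the signal.

The proof in [1] appeals to three theorems of Paul [3], and points to Benaych-Georges and Nadakuditi [4] for another route. That route, developed for rectangular matrices in [5], starts from the Marchenko–Pastur law and the convergence of the largest noise eigenvalue. It then needs concentration for resolvent entries, convergence of the zeros of a determinant, and the evaluation of an integral transform and its derivative. The eigenvector below the threshold is a separate result, stated in [5] for rank one.

Two other lines of work are closer to this paper. Peng [6] studies spiked eigenvalues by fixing the signal coordinates of a unit vector, maximizing over the others, and taking a net. His upper bounds use Gaussian comparison and concentration, and his lower bounds use resolvents and the limiting spectral law. We borrow the slicing and the net. We also use Golub–Kahan bidiagonalization [7], whose effect on Gaussian matrices is classical [8, 9, 10]. Silverstein [9] used it to locate the spectral edge without a signal. Bloemendal and Virág [11] used the fact that one spike changes only a corner entry to study fluctuations near the threshold, and treated several spikes through band matrices.

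Our contribution is the observation that, in bidiagonal form, the triangle inequality solves the maximization on each slice (Lemma 3.1). The vector showing its sharpness is the familiar geometric bound state of a constant Jacobi matrix with a modified corner. This lemma replaces all the random matrix results listed above. Fyodorov and Tublin [12] obtained the analogous formula for a minimum, under a self-averaging assumption and by the replica method.

Section 2 sets up the model and Section 3 describes the bidiagonal reduction. The theorem is in Section 4. Section 5 shows why its eigenvector formula needs a spectral gap, and Section 6 concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $e_j$ is a coordinate vector. We write $\lambda_j(X)$ for the $j$-th largest eigenvalue of a symmetric matrix $X$, and $v_j(X)$ for corresponding orthonormal eigenvectors. Vectors are padded with zeros when needed. Events hold *with overwhelming probability* if, for some $\kappa>0$ and $n_0$, they fail with probability at most $e^{-\kappa n}$ for $n\ge n_0$. They do so *uniformly* in a parameter if $\kappa$ and $n_0$ do not depend on it.

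## 2. PROBLEM FORMULATION

The observations in [1] are

$$x_i=a_iC_{d_i}h+\xi_i\in\mathbb R^p,\qquad i=1,\dots,n.$$

Here $h$ is a unit vector and $C_{d_i}$ is the circular shift by $d_i$. The variables $a_i\sim N(0,\mathrm{SNR})$ and $\xi_i\sim N(0,I_p)$ are all independent. The number $\mathrm{SNR}>0$ is fixed, and $p/n\to c\in(0,\infty)$. The true shifts $d$ and the trial shifts $\tau$ are deterministic elements of $\{0,\dots,d_{\max}\}^n$, where $d_{\max}<p$ may depend on $n$.

Put $h_i=C_{\tau_i}^TC_{d_i}h$. The aligned sample covariance and its mean are

$$S(\tau)=\frac1n\sum_{i=1}^nC_{\tau_i}^Tx_ix_i^TC_{\tau_i},\qquad \Sigma(\tau)=I_p+K,\qquad K=\frac{\mathrm{SNR}}n\sum_{i=1}^nh_ih_i^T .$$

For $0\le j<p$, let $s_j$ be the fraction of indices $i$ with $d_i-\tau_i\equiv j\pmod p$. Let $H=[h\ \ C_1h\ \cdots\ C_{p-1}h]$, so that $R_h=H^TH$ is the autocorrelation matrix of $h$. The misalignment gain of [1] is

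$$\gamma_n=\lambda_1\big(\mathrm{diag}(s)^{1/2}R_h\,\mathrm{diag}(s)^{1/2}\big).$$

We have $K=\mathrm{SNR}\,H\,\mathrm{diag}(s)H^T$ and $\operatorname{tr}K=\mathrm{SNR}$. Since $XX^T$ and $X^TX$ have the same nonzero eigenvalues, the numbers $\theta_j=\lambda_j(K)$ satisfy

$$\theta_1=\mathrm{SNR}\,\gamma_n,\qquad 0\le\theta_j\le \mathrm{SNR}/j. \tag{1}$$

The aligned samples generally have different covariances, so $S(\tau)$ need not have the Wishart law assigned to it in [1, Appendix A.2]. We work with its actual law.

## 3. THE BIDIAGONALIZATION ALGORITHM

Let $W$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries. For $k=1,\dots,\min(m,n)$, perform two steps.

1. Transform columns $k,\dots,m$ orthogonally so that their entries in row $k$ become $(\beta_k,0,\dots,0)$, with $\beta_k\ge0$.
2. If $k<n$, transform rows $k+1,\dots,n$ orthogonally so that their entries in column $k$ become $(\eta_k,0,\dots,0)^T$, with $\eta_k\ge0$.

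Earlier zeros are preserved, and row 1 is never mixed with another row. Each transformation is determined by one row or column of the unprocessed block, so it is independent of the rest of that block. By rotation invariance, the rest keeps independent $N(0,1/n)$ entries.

The output is therefore $B=UWV$, with $U,V$ orthogonal and $Ue_1=e_1$. Its only nonzero entries are

$$B_{kk}=\beta_k,\quad B_{k+1,k}=\eta_k,\qquad\text{where}\quad n\beta_k^2\sim\chi^2_{m-k+1},\quad n\eta_k^2\sim\chi^2_{n-k}. \tag{2}$$

This form lets us find the largest norm of a point in a translated Gaussian ellipsoid.

**Lemma 3.1** *Let $m/n\to c\in(0,\infty)$ and fix $\delta\in(0,1)$. For deterministic $y\in\mathbb R^n$ and $\rho\ge0$, put*

$$\varphi=\sqrt{\|y\|^2+\rho^2}+\sqrt c\,\rho .$$

*With overwhelming probability, uniformly in $y$ and $\rho$,*

$$(1-\delta)^2\varphi\ \le\ \max_{\|z\|\le\rho}\|y+Wz\|\ \le\ (1+\delta)\varphi .$$

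The proof is in Appendix A.2.

## 4. STATISTICS OF THE MISALIGNED COVARIANCE

The statement in [1] has two tacit conventions. It treats the gain as a constant, which we express as $\gamma_n\to\gamma$. Above the threshold, it also needs the top population eigenvalue to be separated from the others, as a fixed spike of multiplicity one is in [3]. The eigenvector formula can fail without this separation (Section 5), so we make it explicit and also give the formula that replaces it.

**Theorem 4.1** *In the model of Section 2, suppose $\gamma_n\to\gamma$. Put $\theta=\mathrm{SNR}\,\gamma$, $v=v_1(S(\tau))$ and $w=v_1(\Sigma(\tau))$. Almost surely,*

$$\lambda_1(S(\tau))\to\begin{cases}(1+\theta)\left(1+\dfrac c\theta\right)&\theta>\sqrt c,\\[4pt](1+\sqrt c)^2&\theta\le\sqrt c,\end{cases} \tag{3}$$

*and*

$$\langle v,w\rangle^2\to\alpha:=\begin{cases}\dfrac{\theta^2-c}{\theta^2+c\theta}&\theta>\sqrt c,\\[4pt]0&\theta\le\sqrt c.\end{cases} \tag{4}$$

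*For the first case of (4) only, we assume $\liminf(\theta_1-\theta_2)>0$. More generally, for any fixed $k$ with $\liminf(\theta_1-\theta_{k+1})>0$, almost surely*

$$\sum_{j=1}^k\langle v,v_j(\Sigma(\tau))\rangle^2\to\alpha. \tag{5}$$

The proof is in Appendix A.3. When $\gamma>0$, (1) shows that every $k\ge1/\gamma$ is admissible in (5).

The theorem describes a tradeoff. Among unit vectors that put squared length $t$ on the signal directions and $1-t$ on the noise directions, the largest sample standard deviation is asymptotically

$$f(t)=\sqrt{1+\theta t}+\sqrt{c(1-t)},\qquad 0\le t\le1. \tag{6}$$

PCA chooses the best $t$. Since $f$ is concave and $f'(0)=(\theta-\sqrt c)/2$, it puts weight on the signal exactly when $\mathrm{SNR}\,\gamma>\sqrt c$.

## 5. AN EXAMPLE WITHOUT A SPECTRAL GAP

Take $h=e_1$, $\tau=0$, $d_i=i\bmod2$ and $\mathrm{SNR}>2\sqrt c$. Then $\gamma=1/2$ and $\alpha>0$. For even $n$,

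$$K=\tfrac12\,\mathrm{SNR}\,(e_1e_1^T+e_2e_2^T).$$

By (5), $\langle v,e_1\rangle^2+\langle v,e_2\rangle^2\to\alpha$. The top eigenvalue of $S(0)$ is almost surely simple, because the data have a density. For even $n$, the law of $S(0)$ is unchanged by swapping the first two coordinates or negating the first. Hence, along even $n$,

$$E\langle v,w\rangle^2\to\alpha/2$$

for every deterministic choice of unit vectors $w$ in the top eigenspace of $\Sigma(0)$. No such choice satisfies (4).

Simplicity of $\theta_1$ at each $n$ is not enough either. Replace $h$ by $e_1\cos(e^{-n})+e_2\sin(e^{-n})$. Along even $n$, the top eigenvalue is now simple, with $w=(e_1+e_2)/\sqrt2+o(1)$. Given the $a_i$, the mean of the data moves by at most $e^{-n}(\sum a_i^2)^{1/2}$. The law of the data thus changes by $o(1)$ in total variation, and the expected overlap still tends to $\alpha/2$.

## 6. CONCLUSIONS

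The phase transition of misaligned PCA reduces to maximizing (6). The reduction needs only rotation invariance, a chi-square tail bound, the triangle inequality and a net. The eigenvector needs no further probabilistic estimate, and the threshold enters only in the final one-variable calculation.

## A. APPENDIX

### A.1. Derivation of a standard tail bound

Let $0<\varepsilon\le1\le L$. Suppose a vector $q$ has at most $Ln$ coordinates, which are independent centered Gaussians of variance at most $L/n$. Then

$$P\big(\,\big|\|q\|^2-E\|q\|^2\big|>\varepsilon\big)\le2e^{-n\varepsilon^2/(8L^3)}. \tag{7}$$

Indeed, a standard normal $g$ satisfies $Ee^{t(g^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$ for $|t|\le1/4$. Multiplying over the coordinates gives

$$E\exp\Big(\pm\frac{n\varepsilon}{4L^3}\big(\|q\|^2-E\|q\|^2\big)\Big)\le e^{n\varepsilon^2/(8L^3)},$$

and Markov's inequality gives (7).

### A.2. Proof of Lemma 3.1

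The case $y=0$, $\rho=0$ is trivial. Otherwise, by scaling and rotation invariance, assume $y=\sigma e_1$ with $\sigma\ge0$ and $\sigma^2+\rho^2=1$. Then $\varphi=1+\sqrt c\,\rho$. Since $Ue_1=e_1$, replacing $W$ by $B$ does not change the maximum, and

$$y+Bz=(\sigma,\ \eta_1z_1,\ \eta_2z_2,\ \dots)+(\beta_1z_1,\ \beta_2z_2,\ \beta_3z_3,\ \dots). \tag{8}$$

Let $\ell=\lceil1/\delta\rceil$. By (2), (7) and a union bound over at most $2n$ entries, with overwhelming probability

$$\begin{aligned}\eta_k&\le1+\delta,&\beta_k&\le(1+\delta)\sqrt c&&\text{for all }k,\\ \eta_k&\ge1-\delta,&\beta_k&\ge(1-\delta)\sqrt c&&\text{for }k\le\ell.\end{aligned}$$

The probability of this event does not depend on $y$ or $\rho$. We work on this event.

*Upper bound.* If $\|z\|\le\rho$, the two vectors in (8) have norms at most $1+\delta$ and $(1+\delta)\sqrt c\,\rho$. Apply the triangle inequality.

*Lower bound.* A geometric sequence makes the two vectors nearly parallel. Let $\zeta$ be the normalization of $(1,\rho,\dots,\rho^{\ell-1})$ to unit length, and take $z=\rho\zeta$. Then $z_{k-1}=\zeta_k$ for $2\le k\le\ell$. Telescoping gives

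$$\sigma^2=(1-\rho^2)\sum_{k=1}^\ell\zeta_k^2=\zeta_1^2-\rho^2\zeta_\ell^2 .$$

Since $\zeta_\ell^2\le1/\ell\le\delta$, it follows that $\sigma\zeta_1\ge\sigma^2\ge\zeta_1^2-\delta$. Taking the inner product of (8) with $\zeta$,

$$\begin{aligned}\|y+Bz\|&\ge\sigma\zeta_1+\sum_{k=2}^\ell\eta_{k-1}\zeta_k^2+\rho\sum_{k=1}^\ell\beta_k\zeta_k^2\\&\ge(1-\delta)\big(\sigma\zeta_1+1-\zeta_1^2+\sqrt c\,\rho\big)\ \ge\ (1-\delta)^2\varphi.\qquad\square\end{aligned}$$

### A.3. Proof of Theorem 4.1

*Step 1: confine the signal to a few rows.* Use the eigenvectors of $\Sigma(\tau)$ as coordinates, so that $K=\mathrm{diag}(\theta_j)$ and $w=e_1$. Then $S(\tau)=YY^T$ with $Y=M+G$. The columns of $M$ are $a_ih_i/\sqrt n$. The matrix $G$ is independent of $M$ and has independent $N(0,1/n)$ entries.

Let $r=\lceil\sqrt n\rceil$, and let $M'$ consist of the last $p-r$ rows of $M$. The Gaussian tail bound gives $\max_ia_i^2\le6\,\mathrm{SNR}\log n$, except with probability at most $2n^{-2}$. By Borel–Cantelli, almost surely $MM^T\preceq(6\log n)K$ for all large $n$. By (1),

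$$\|M'\|^2\le6\,\theta_{r+1}\log n\to0.$$

Setting $M'$ to zero therefore changes $Y$ by $o(1)$ in norm. The result is

$$\widetilde Y=\begin{bmatrix}A\\W^T\end{bmatrix},$$

where $A$ consists of the first $r$ rows of $Y$, and $W$ is as in Section 3 with $m=p-r$. The matrices $A$ and $W$ are independent.

*Step 2: maximize over the noise coordinates.* For $(u,\rho)\in\mathbb R^r\times\mathbb R$, define the seminorms

$$F(u,\rho)=\max_{\|z\|\le1}\|A^Tu+\rho Wz\|,\qquad \Phi(u,\rho)=\Big(\sum_{j\le r}(1+\theta_j)u_j^2+\rho^2\Big)^{1/2}+\sqrt c\,|\rho| .$$

Let $\mathbb S$ be the unit sphere of $\mathbb R^{r+1}$, so that $\|\widetilde Y\|=\max_{\mathbb S}F$. We claim that

$$\Delta:=\max_{\mathbb S}|F-\Phi|\to0\quad\text{almost surely}. \tag{9}$$

Fix $\varepsilon\in(0,1)$ and $(u,\rho)\in\mathbb S$. The coordinates of $A^Tu$ are independent centered Gaussians with variances

$$\frac{\|u\|^2+\mathrm{SNR}\,\langle u,h_i\rangle^2}{n}\le\frac{1+\mathrm{SNR}}n .$$

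These sum to $\sum_{j\le r}(1+\theta_j)u_j^2$, and by (7), $\|A^Tu\|^2$ concentrates at this value. Condition on $A$ and apply Lemma 3.1 with $y=A^Tu$, radius $|\rho|$, and $\delta$ small in terms of $\varepsilon$, $c$ and SNR. This gives $|F(u,\rho)-\Phi(u,\rho)|\le\varepsilon$ with overwhelming probability, uniformly in the chosen point.

A maximal $\varepsilon$-separated subset of $\mathbb S$ is an $\varepsilon$-net. By comparing volumes, it has at most $(3/\varepsilon)^{r+1}=e^{o(n)}$ points. A union bound and Borel–Cantelli show that, almost surely, $|F-\Phi|\le\varepsilon$ on the whole net for all large $n$.

On $\mathbb S$ we have $\Phi\le b:=\sqrt{1+\mathrm{SNR}}+\sqrt c$ and $F\le b+\Delta$. A seminorm is Lipschitz with constant equal to its maximum on the sphere, so

$$\Delta\le\varepsilon+\varepsilon(2b+\Delta).$$

Thus $\limsup\Delta\le\varepsilon(1+2b)/(1-\varepsilon)$. Letting $\varepsilon\to0$ along a sequence proves (9). The rest of the proof is deterministic, on the event where $\|M'\|\to0$ and $\Delta\to0$.

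*Step 3: the maximum gives the eigenvalue.* For $(u,\rho)\in\mathbb S$ and $t=\|u\|^2$,

$$\Phi(u,\rho)=\sqrt{1+\textstyle\sum_{j\le r}\theta_ju_j^2}+\sqrt{c(1-t)}\ \le\ f_n(t):=\sqrt{1+\theta_1t}+\sqrt{c(1-t)}, \tag{10}$$

with equality at $u=\sqrt t\,e_1$. The functions $f_n$ converge uniformly to the function $f$ of (6). Hence $\sqrt{\lambda_1(S(\tau))}=\|Y\|\to\max f$.

The function $f$ is strictly concave, with $f'(0)=(\theta-\sqrt c)/2$. If $\theta\le\sqrt c$, its unique maximizer is $0=\alpha$, and $f(0)=1+\sqrt c$. If $\theta>\sqrt c$, the equation $f'(t)=0$ reads $\theta^2(1-t)=c(1+\theta t)$, whose solution is $t=\alpha$. In that case

$$f(\alpha)^2=(1+\theta\alpha)\Big(1+\frac c\theta\Big)^2=(1+\theta)\Big(1+\frac c\theta\Big).$$

This proves (3).

*Step 4: the maximizer gives the eigenvector.* Let $u$ now be the first $r$ coordinates of $v$, and put $t=\|u\|^2$ and $\rho=\sqrt{1-t}$. Since $\|Y\|=\|Y^Tv\|\le F(u,\rho)+o(1)$, (9) and (10) give

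$$f(\alpha)-o(1)\le\Phi(u,\rho)\le f_n(t)\le f(\alpha)+o(1).$$

So $f(t)\to f(\alpha)$. By compactness and uniqueness of the maximizer, $t\to\alpha$. If $\theta\le\sqrt c$, then $\langle v,w\rangle^2=u_1^2\le t\to0$, which is the second case of (4).

The same chain shows that $f_n(t)-\Phi(u,\rho)\to0$. Since the square roots in (10) are bounded, this means that

$$\sum_{j\le r}(\theta_1-\theta_j)u_j^2\to0.$$

If $\liminf(\theta_1-\theta_{k+1})>0$, it follows that $\sum_{k<j\le r}u_j^2\to0$. Therefore $\sum_{j\le k}u_j^2=t-o(1)\to\alpha$. This is (5), and $k=1$ gives the first case of (4). $\square$
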